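# Technical Report: Diffusion Removes the Logarithm from Observability with Random Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering an $S$-sparse vector of length $N$ from Gaussian measurements by $\ell_1$-minimization takes on the order of $S\log(eN/S)$ measurements. We determine how this number changes when the vector is a nonnegative concentration on a $d$-dimensional grid that diffuses before it is measured. For equally spaced sample times ending at time $k$, the total number of measurements that is sufficient, and in the worst case necessary, is
$$S\log\Big(e+\frac{N}{S(1+\eta k)^{d/2}}\Big)$$
up to constants depending only on $d$, where $\eta$ is the diffusion rate. Waiting therefore removes the logarithm, and it never returns. The sources need not be separated, and one measurement per sample time is allowed. For a snapshot of the continuous heat equation, the same law gives a restricted isometry that holds for all source locations at once. The proofs use Hörmander's $\bar\partial$-estimate to localize the effect of $S$ sources to $O(S)$ cells of phase space that are connected to the physical domain.

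## I. Introduction

This report asks how the number of random measurements needed to find the sources of a diffusion depends on when the measurements are taken.

### A. Measurement Burdens in a Diffusion Process

Let $F$ be the graph Laplacian of the grid $\{1,\dots,n\}^d$, let $N=n^d$, and consider the system
$$\mathbf x_k=A\mathbf x_{k-1},\qquad \mathbf y_k=C_k\mathbf x_k,\qquad A=I-\eta F,\qquad 0<\eta\le \tfrac1{5d}.\tag{1}$$
This is the finite-difference model of diffusion in a cube with impermeable walls. The matrices $C_k\in\mathbb R^{M\times N}$ are independent, with independent $\mathcal N(0,1/M)$ entries. Given a set $\Omega$ of $K$ sample times, the observability matrix $\mathcal O_\Omega\in\mathbb R^{MK\times N}$ stacks the blocks $C_kA^k$, $k\in\Omega$. From data $\mathbf y=\mathcal O_\Omega\mathbf x_0+\mathbf e$ with $\|\mathbf e\|_2\le\varepsilon$, one estimates the initial state by
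$$\widehat{\mathbf x}\in\arg\min\|\mathbf x\|_1\quad\text{subject to}\quad\|\mathcal O_\Omega\mathbf x-\mathbf y\|_2\le\varepsilon.\tag{2}$$
We say that $\mathbf x_0$ is *recovered* if it is the unique solution when $\varepsilon=0$.

Sanandaji, Wakin and Vincent [1] proved the Restricted Isometry Property (RIP) for $\mathcal O_\Omega$ for several classes of matrices $A$. They then simulated (1), which their RIP theorems do not cover. In their bounds, dissipation is a cost. In their simulations it first helped: about 45 Gaussian measurements were needed at $k=0$, and about 25 at $k=10$. Spreading the measurements over several times changed little, and performance fell again at very late times.

This suggests a question. Can diffusion reduce the *order* of the measurement burden, and if so, at what rate and for how long?

### B. Compressive Sensing and Gaussian Width

The usual RIP is of no help here, because neighboring columns of $A^k$ become nearly parallel. We work instead with the cone of possible errors, as in [2].

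**Definition 1.** The *Gaussian width* of a bounded subset $\mathcal R$ of a real Hilbert space is $w(\mathcal R)=\mathbb E\sup_{r\in\mathcal R}|\langle g,r\rangle|$, where $g$ is standard Gaussian. In infinite dimensions, one takes the supremum of this quantity over finite subsets.

**Lemma 1** (see [3], [4]).

(a) If $f$ is a $\rho$-Lipschitz function of a standard Gaussian vector, each event $\{\pm(f-\mathbb Ef)>\rho u\}$ has probability at most $e^{-u^2/2}$. For $J$ such functions, $\mathbb E\max f_i\le\max\mathbb Ef_i+\rho\sqrt{2\log J}$.

(b) Let $\Gamma$ have $m$ independent standard Gaussian rows. If $\mathcal R$ lies in the ball of radius $\rho$ about $0$, then $\mathbb E\sup_{\mathcal R}\|\Gamma r\|_2\le\rho\sqrt m+w(\mathcal R)$. If $\mathcal R$ lies on the unit sphere, then $\mathbb E\inf_{\mathcal R}\|\Gamma r\|_2\ge\sqrt m-1-w(\mathcal R)$.

(c) $\mathcal R$ contains a $\delta$-net with at most $\exp(Cw(\mathcal R)^2/\delta^2)$ points.

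(d) The mean of a convex function of a centered Gaussian vector is nondecreasing in the covariance matrix.

Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

### C. Observability as a Function of the Observation Time

For an integer $S\ge1$, define
$$m_S(V):=S\log\Big(e+\frac VS\Big),\qquad N_k:=\frac{N}{(1+\eta k)^{d/2}}.\tag{3}$$
Roughly, $N_k$ counts the cubes of side one diffusion length that fit in the domain. Multiplying $S$ or $V$ by a constant changes $m_S(V)$ by at most a constant factor.

We show that the burden at time $k$ is $m_S(N_k)$. One might guess this by pretending that diffusion coarsens the grid to $N_k$ nodes. However, $A$ is invertible, and (2) must return $\mathbf x_0$ exactly on the original grid, even when all $S$ sources share one coarse cube. The main work is to show that this fine structure costs only $O(S)$ measurements.

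Section II states the results. Section III derives the width inequalities behind them, and Section IV returns to the experiments of [1].

### D. Related Work

Observability of sparse states was studied further in [5], [6]. The RIP bounds in [6] contain powers of $\log N$ and deteriorate with the conditioning of $A$. Huang et al. [7] treat diffusions whose initial state is sparse in frequency. Iosevich et al. [8] show that heat flow lowers a sufficient number of point samples for approximating the *diffused* state.

For sources in a continuum, Heckel and Soltanolkotabi [9] recover separated frequencies from $O(S\log N)$ Gaussian measurements of a signal of length $N$. Poon, Keriven and Peyré [10] obtain bounds for general kernels that are linear in $S$ up to logarithms. Gribonval et al. [11] prove an RIP for Gaussian mixtures from random Fourier features, with a bound quadratic in $S$. All three assume separation. Cai et al. [12] avoid separation in one dimension, using $O(S\log^2N)$ Gaussian measurements and a nuclear norm program.

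With designed measurements, positivity is known to replace separation. In one dimension, $2S+1$ measurements suffice [13], [14]. In dimension $d$, Kurmanbek and Robeva [15] use $(2S+1)^d$ samples of a blurred image. We know of no earlier matching bounds in the observation time, and no earlier logarithm-free RIP for unseparated diffused sources.

Several of our tools are borrowed. The function $q$ below is the noise-space function of the MUSIC algorithm, whose use as a sum-of-squares certificate appears in [16]. Forcing a holomorphic function to vanish by means of a singular weight is the method of Hörmander, Bombieri and Skoda, and our pointwise estimate is in the spirit of the Briançon–Skoda theorem; see [17]. The localization of the minimal $\bar\partial$-solution follows [18]. Counting connected supports to save a logarithm is familiar from model-based compressive sensing [19].

## II. Measurement Thresholds and the Observability Matrix

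We begin with a sufficient number of measurements for the system (1).

**Theorem 1.** Fix a set $T$ of at most $S$ nodes and an integer $k\ge0$. Suppose that $K'$ of the sample times lie in $[k/2,k]$ and that
$$MK'\ge C\,m_S(N_k).$$
Then with probability at least $1-2e^{-MK'/64}$, every $\mathbf x_0\ge0$ supported in $T$ is recovered. On the same event, for every such $\mathbf x_0$ and every $\varepsilon\ge0$, each solution of (2) satisfies
$$\|A^{5k}(\widehat{\mathbf x}-\mathbf x_0)\|_2\le C\varepsilon/\sqrt{K'}.$$

**Proof** See Section III-D. ∎

The error is measured after smoothing, as is natural for sources that may be arbitrarily close. The next result shows that the measurement bound cannot be improved.

**Theorem 2.** Let $S\le N$, and suppose that all sample times are at most $k$. If $MK\le c\,m_S(N_k)$, then there is an $S$-sparse $\mathbf x_0\in\{0,1\}^N$ that is recovered with probability at most $e^{-c\,m_S(N_k)}$. This remains true if the constraint $\mathbf x\ge0$ is added to (2).

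**Proof** See Appendix D. ∎

If the sample times are equally spaced and end at $k$, at least half of them lie in $[k/2,k]$. The two theorems then match.

**Corollary 1.** Let $\Omega$ consist of $K\ge1$ equally spaced times ending at $k$, let $M\ge1$, and let $S\le N$. If $MK\ge C\,m_S(N_k)$, each nonnegative $S$-sparse state is recovered with probability at least $1-2e^{-MK/128}$. If $MK\le c\,m_S(N_k)$, some such state is recovered with probability at most $e^{-c\,m_S(N_k)}$.

Up to constants, then, only the total $MK$ and the final time matter. The burden falls from $S\log(eN/S)$ at $k=0$ to order $S$ at $\eta k\approx(N/S)^{2/d}$. It stays there at all later times, including times far beyond the mixing time.

Theorem 1 fixes the support before the measurements are drawn. For a snapshot of the continuous heat equation, we can treat all supports at once. Let $\Pi=[0,\pi]^d$, and let $\phi_j$, $j\in\{0,1,\dots\}^d$, be its orthonormal cosine basis. For a finite signed measure $\mu$ on $\Pi$ and the Neumann Laplacian $\Delta$, put
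$$\|\mu\|_t^2:=\|e^{t\Delta}\mu\|_{L^2(\Pi)}^2=\sum_je^{-2t|j|^2}\langle\phi_j,\mu\rangle^2.$$
Testing $e^{t\Delta}\mu$ against $M$ independent white noises gives the measurements
$$(\Phi_t\mu)_i=M^{-1/2}\sum_jg_{ij}\,e^{-t|j|^2}\langle\phi_j,\mu\rangle,$$
where the $g_{ij}$ are independent standard Gaussians. Program (2) now minimizes the total variation $|\mu|(\Pi)$ over signed measures. Define the cones
$$\mathcal K_T:=\{\mu:\ \mu(T)+|\mu|(T^c)\le0\},\qquad\mathcal K_S:=\bigcup_{|T|\le S}\mathcal K_T.$$
If $\mu_0\ge0$ is supported in $T$ and $|\widehat\mu|(\Pi)\le|\mu_0|(\Pi)$, then $\widehat\mu-\mu_0\in\mathcal K_T$.

**Theorem 3.** Let $t>0$, $\delta\in(0,1)$ and $M\ge C\delta^{-2}m_S(t^{-d/2})$. With probability at least $1-2e^{-c\delta^2M}$,
$$(1-\delta)\|\mu\|_t^2\le\|\Phi_t\mu\|_2^2\le(1+\delta)\|\mu\|_t^2\qquad\text{for all }\mu\in\mathcal K_S.\tag{4}$$
On this event, every nonnegative measure $\mu_0$ supported on at most $S$ points is recovered. With noise, $\|\widehat\mu-\mu_0\|_t\le2\varepsilon/\sqrt{1-\delta}$.

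Conversely, if $M\le c\,m_S(t^{-d/2})$, some such measure is recovered with probability at most $e^{-c\,m_S(t^{-d/2})}$.

**Proof** See Section III-D, and Appendix D for the converse. ∎

If a signed measure $\mu$ is supported on $S$ points, then $\mu$ or $-\mu$ lies in $\mathcal K_S$. So for $t\ge S^{-2/d}$, a Gaussian map with $O(S/\delta^2)$ rows nearly preserves the norm of every linear combination of $S$ heat kernels, however close their centers are.

## III. Width Inequalities and the Heat Flow

The sufficient conditions rest on two propositions. Fix $t>0$ and write $m_*=m_S(t^{-d/2})$. Let $\mathcal H_s$ be the completion of the signed measures in the norm $\|\cdot\|_s$.

**Proposition 1.** The set $\{\mu\in\mathcal K_S:\|\mu\|_t\le1\}$ has width at most $C\sqrt{m_*}$ in $\mathcal H_t$.

To combine different sample times, we must view this set in the stronger norm of an earlier time, where it can be very long. For a fixed support, the excess lies in a subspace of small dimension.

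**Proposition 2.** Let $|T|\le S$. There are a subspace $E\subset\mathcal H_{t/10}$ of dimension at most $CS$, and at most $e^{Cm_*}$ sets $\mathcal R_\beta\subset\mathcal H_{t/10}$, each of width at most $C\sqrt{m_*}$, such that
$$\{\mu\in\mathcal K_T:\|\mu\|_t\le1\}\subset E+\bigcup_\beta\mathcal R_\beta.$$

### A. Passage to Entire Functions

Replace $\mu$ by the sum of its $2^d$ coordinate reflections, and dilate by $1/\sqrt{2t}$. This gives a measure on
$$\mathbb T=\mathbb R^d/L\mathbb Z^d,\qquad L=2\pi/\sqrt{2t}.$$
The map sends $\mathcal K_T$ into the corresponding cone of a set of at most $2^dS$ points.

Let $X=\mathbb C^d/L\mathbb Z^d$, with points $z=x+iy$, and let $\Xi=(2\pi/L)\mathbb Z^d$. For $a\in\{1,10\}$ and $U\subset X$, put
$$|f|_{a,U}^2=\int_U|f(z)|^2e^{-a|y|^2}\,dx\,dy,\qquad |f|_a=|f|_{a,X}.$$
Let $H_a$ be the Hilbert space of holomorphic functions on $X$ with $|f|_a<\infty$. For $f=\sum_{\xi\in\Xi}c_\xi e^{i\xi\cdot z}$ we have
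$$|f|_a^2=L^d(\pi/a)^{d/2}\sum_\xi|c_\xi|^2e^{|\xi|^2/a}.$$
Hence, if $|\mu|_a^*$ denotes the norm of $f\mapsto\int f\,d\mu$ on $H_a$, then $\|\mu\|_{t/a}=\gamma_t\,a^{-d/4}|\mu|_a^*$, where $\gamma_t$ depends on neither $a$ nor $\mu$.

It therefore suffices to prove both propositions on $\mathbb T$, with $1\le|T|\le S$, with the norms $|\cdot|_1^*$ and $|\cdot|_{10}^*$, and with $m_*=m_S(L^d)$. We regard measures as real functionals on those $f\in H_a$ that are real on $\mathbb T$. Orthogonal projection onto the reflection-invariant functionals returns $E$ and $\mathcal R_\beta$ to the cube without increasing dimension or width.

Divide $X$ into closed *cells* as follows.

- If $L\ge2\pi$, a cell is the product of an $x$-cube of side $L/\lfloor L\rfloor$ and a unit $y$-cube centered at a point of $\mathbb Z^d$.
- If $L<2\pi$, a cell is $\mathbb T\times(y_0+[-\pi/L,\pi/L]^d)$ with $y_0\in\Xi$.

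Two cells are *adjacent* if they meet. Each cell has fewer than $9^d$ neighbors, and cells that are not adjacent are at distance at least $1$. A cell is *real* if it meets $\mathbb T$. The real cells cover the strip $|y|\le1/2$, and their number $N_*$ is at most $1+L^d$.

Every orthonormal basis $(e_i)$ of $H_a$ satisfies
$$\sum_i|e_i|_{a,Q}^2\le C\qquad\text{for each cell }Q.\tag{5}$$
Indeed, the Fourier basis gives
$$\sum_i|e_i(z)|^2e^{-a|y|^2}=L^{-d}(a/\pi)^{d/2}\sum_{\xi\in\Xi}e^{-a|y+\xi/a|^2}.$$
This is at most $C$ when $L\ge2\pi$. When $L<2\pi$, its integral over a cell is exactly $a^d$.

### B. Localization near the Sources

Put $\alpha=1/(2d+4)$ and $\kappa=\max(1,L^{-d/2})$. The first lemma provides a function that vanishes on $T$ and is small on few cells.

**Lemma 2.** There is a function $q:X\to[0,1]$ such that:

(i) $q=0$ on $T$, $\sqrt q$ is $1$-Lipschitz, and $\log q+\alpha|y|^2$ is plurisubharmonic;

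(ii) on $\mathbb T$, the function $1-q$ agrees with an element of $H_1$ of norm at most $C\sqrt S/\kappa$;

(iii) all but at most $CS$ cells satisfy $\min_Qq\ge1/4$.

**Proof** See Appendix A. ∎

Call the exceptional cells in (iii) *bad*. Group them into connected components under adjacency, and let $U_0$ be the union of the components that contain a real cell. Let $U$ consist of $U_0$ and all adjacent cells. Then $U$ has at most $CS$ cells.

Few sets can occur as $U$. To specify $U_0$, list its real cells, explore $U_0$ outward from them, and record at each cell which neighbors belong to $U_0$. If $\bar S\le CS$ bounds the number of bad cells, then the number of possible sets $U$, as $T$ varies, is at most
$$\binom{N_*+\bar S}{\bar S}\,2^{9^d\bar S}\le e^{Cm_*}.\tag{6}$$

For a small constant $\theta>0$, fixed in Appendix B, define local norms on $H_a$ by
$$p_Q(f)^2=\sum_{Q'}e^{-\theta\operatorname{dist}(Q,Q')/2}\,|f|_{a,Q'}^2.$$
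The weights have sum at most $C$ in either index. Together with (5), this gives
$$\sum_Qp_Q(f)^2\le C|f|_a^2,\qquad\sum_ip_Q(e_i)^2\le C.\tag{7}$$

The next lemma is the central step. It corrects any function so that it is dominated by $q$ on $\mathbb T$, at a cost that involves only its values on $U$.

**Lemma 3.** There is a linear map $B:H_a\to H_a$ such that, for all $f\in H_a$,
$$|Bf|_a\le C|f|_{a,U},\tag{8}$$
$$|f(x)-Bf(x)|\le C\kappa\,q(x)\,p_Q(f)\qquad\text{for each real cell }Q\text{ and }x\in Q\cap\mathbb T.\tag{9}$$

**Proof** See Appendix B. ∎

### C. Proofs of the Width Inequalities

Let $\mu\in\mathcal K_T$ with $|\mu|_1^*\le1$. Since $q=0$ on $T$ and $0\le q\le1$,
$$\int(1-q)\,d\mu\le\mu(T)+\int_{T^c}(1-q)\,d|\mu|\le-\int q\,d|\mu|.$$
Lemma 2(ii) therefore gives $\int q\,d|\mu|\le C\sqrt S/\kappa$.

Assign each point of $\mathbb T$ to one real cell containing it, and set $b_Q=\kappa\sqrt S\int_Qq\,d|\mu|$. After enlarging the integer $\bar S\le CS$, we have $\sum b_Q\le\bar S$. Call $\beta=(\lfloor b_Q\rfloor)_Q$ the *profile* of $\mu$. There are at most $\binom{N_*+\bar S}{\bar S}\le e^{Cm_*}$ profiles. By (9) and Cauchy–Schwarz,
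$$\Big|\int(f-Bf)\,d\mu\Big|\le\frac C{\sqrt S}\sum_Qb_Q\,p_Q(f)\le C\Big(\sum_Qb_Q\,p_Q(f)^2\Big)^{1/2}\le C\nu_\beta(f),\tag{10}$$
where
$$\nu_\beta(f):=\Big(\sum_Q\beta_Q\,p_Q(f)^2\Big)^{1/2}+\max_{|\mathcal I|\le\bar S}\Big(\sum_{Q\in\mathcal I}p_Q(f)^2\Big)^{1/2}$$
and $\mathcal I$ ranges over sets of real cells. The last step of (10) holds because the fractional parts of the $b_Q$ lie in $[0,1]$ and have sum at most $\bar S$.

Let $G=\sum g_ie_i$ be a standard Gaussian combination of finitely many orthonormal functions in $H_a$. Let $J$ be an operator on $H_a$ of norm at most $2$. The second bound in (7) is a Hilbert–Schmidt bound, so it gives $\mathbb E\,p_Q(JG)^2\le C$. Thus each square root in $\nu_\beta(JG)$ has mean at most $C\sqrt S$. By the first bound in (7), those under the maximum are $C$-Lipschitz in $(g_i)$, and there are at most $e^{Cm_*}$ of them. Lemma 1(a) yields
$$\mathbb E\,\nu_\beta(JG)\le C\sqrt{m_*}.\tag{11}$$

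**Proof of Proposition 1** Take $a=1$. For each $\mu$ in the set, choose a $T$ with $\mu\in\mathcal K_T$, and classify $\mu$ by the pair $(U,\beta)$. By (6), there are at most $e^{Cm_*}$ classes. By (8) and (10), every member of a class satisfies
$$\Big|\int f\,d\mu\Big|\le C|f|_{1,U}+C\nu_\beta(f).$$
The right side depends only on the class. By (5) and (11), each class has width at most $C\sqrt{m_*}$. All classes lie in the unit ball, so Lemma 1(a) gives a bound of the same order for their union. ∎

**Proof of Proposition 2** Take $a=10$. By (5) and (8), the squared Hilbert–Schmidt norm of $B$ is at most $CS$. The singular value decomposition then gives $B=B_0+B_1$ with $\|B_0\|\le1/2$ and $\operatorname{rank}B_1\le CS$. Put $J=(I-B_0)^{-1}$. Then $\|J\|\le2$ and $I=B_1J+(I-B)J$. For $f$ real on $\mathbb T$,
$$\int f\,d\mu=\operatorname{Re}\int B_1Jf\,d\mu+\operatorname{Re}\int(I-B)Jf\,d\mu.$$
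As $\mu$ varies, the first functional stays in a fixed real space $E$ of dimension at most $2\operatorname{rank}B_1$. By (10), the second belongs to
$$\mathcal R_\beta=\{r:\ |r(f)|\le C\nu_\beta(Jf)\text{ for all such }f\}.$$
By (11), this set has width at most $C\sqrt{m_*}$. ∎

### D. Implications for Recovery

**Proof of Theorem 3 (sufficiency)** Apply Proposition 1 and Lemma 1(a),(b) to $\{\mu\in\mathcal K_S:\|\mu\|_t=1\}$. With probability at least $1-2e^{-\delta^2M/72}$, every $\mu$ in this set satisfies
$$\big|\,\|\Phi_t\mu\|_2-1\,\big|\le\frac{1+C\sqrt{m_*}}{\sqrt M}+\frac\delta6\le\frac\delta3.$$
It is enough here to treat a countable subset that is dense for $\|\cdot\|_{t/2}$, because $\Phi_t$ is almost surely continuous in that norm. This proves (4). The recovery statements follow by applying (4) to $\widehat\mu-\mu_0$. ∎

For the grid, place node $i$ at the point of $\Pi$ with coordinates $\pi(i_l-\tfrac12)/n$. Identify $\mathbf x\in\mathbb R^N$ with the measure having these point masses, so that $\|\mathbf x\|_t$ is defined. The symbols $\|\cdot\|_1$ and $\|\cdot\|_2$ keep their usual meaning.

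**Lemma 4.** Let $\tau_k=(1+\eta k)/n^2$. The matrix $A$ is invertible, and for all $k\ge0$,
$$c\|\mathbf x\|_{20\tau_k}\le n^{d/2}\|A^k\mathbf x\|_2\le C\|\mathbf x\|_{4\tau_k},\qquad n^{d/2}\|A^{5k}\mathbf x\|_2\le C\|\mathbf x\|_{20\tau_k}.$$

**Proof** See Appendix C. ∎

**Proof of Theorem 1** Put $t=20\tau_k$ and $m=MK'$. Then $m_*$ is comparable to $m_S(N_k)$. Let $\Phi$ consist of the $m$ rows of $\mathcal O_\Omega$ with times in $[k/2,k]$, multiplied by $C\sqrt M\,n^{d/2}$. Each such time $k'$ has $\tau_k/2\le\tau_{k'}\le\tau_k$, so Lemma 4 gives
$$\|\mathbf x\|_t^2\le\mathbb E(\Phi\mathbf x)_i^2\le C\|\mathbf x\|_{t/10}^2.$$
We may therefore realize $\Phi$ as a sum $\Gamma+\Psi$ of independent Gaussian matrices. The rows of $\Gamma$ are independent and standard for $\|\cdot\|_t$. The rows of $\Psi$ are independent, with covariance forms at most $C\|\cdot\|_{t/10}^2$.

Let $\mathcal B=\{\mathbf h\in\mathbb R^N\cap\mathcal K_T:\|\mathbf h\|_t=1\}$. Take $E$ and $\mathcal R_\beta$ from Proposition 2, and project them orthogonally in $\mathcal H_{t/10}$ onto $\mathbb R^N$. For $\delta_0\in(0,1)$, choose a $\delta_0$-net in each $\mathcal R_\beta$. Let $\mathcal N$ be the union of these nets. Let $\mathcal D$ be the set of differences, of norm at most $\delta_0$, between two points of the same $\mathcal R_\beta$. By Lemma 1(a),(c), with norms and widths taken in $\mathcal H_{t/10}$,
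$$\mathcal B\subset E+\mathcal N+\mathcal D,\qquad\log|\mathcal N|\le Cm_*/\delta_0^2,\qquad w(\mathcal D)\le C\sqrt{m_*}.$$
By Lemma 1(a),(b),(d), with probability at least $1-e^{-m/2}$,
$$\sup_{r\in\mathcal D}\|\Psi r\|_2\le C(\delta_0\sqrt m+\sqrt{m_*})\le\sqrt m/8.\tag{12}$$
The last inequality holds once $\delta_0$ is fixed small enough and $m/m_*$ is large enough.

Now condition on $\Psi$. For $r\in\mathcal N$, let $P_r$ be the orthogonal projection of $\mathbb R^m$ onto the complement of $\Psi(E+\mathbb Rr)$. Its rank is at least $m-CS-1\ge9m/16$. By Proposition 1 and Lemma 1(a),(b),
$$\inf_{\mathbf h\in\mathcal B}\|P_r\Gamma\mathbf h\|_2\ge\tfrac34\sqrt m-1-C\sqrt{m_*}-\tfrac14\sqrt m\ge\tfrac14\sqrt m\tag{13}$$
except with probability $e^{-m/32}$. So (13) holds for all $r\in\mathcal N$ except with probability $e^{-m/64}$.

Given $\mathbf h\in\mathcal B$, write $\mathbf h=v+r+r'$ with $v\in E$, $r\in\mathcal N$ and $r'\in\mathcal D$. Then $P_r\Phi\mathbf h=P_r\Gamma\mathbf h+P_r\Psi r'$, so (12) and (13) give $\|\Phi\mathbf h\|_2\ge\sqrt m/8$. By homogeneity and Lemma 4,
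$$\|\mathcal O_\Omega\mathbf h\|_2\ge c\sqrt{K'}\,\|A^{5k}\mathbf h\|_2\qquad\text{for all }\mathbf h\in\mathbb R^N\cap\mathcal K_T.$$
The error $\mathbf h=\widehat{\mathbf x}-\mathbf x_0$ lies in this cone and satisfies $\|\mathcal O_\Omega\mathbf h\|_2\le2\varepsilon$. Since $A$ is invertible, both conclusions follow. ∎

## IV. Case Study: The Two-Dimensional Diffusion Experiments

### A. System Model

The experiments in [1] use $d=2$, $n=10$, $\eta=0.1$ and $S=9$, which is an instance of (1). All ten sample sets tested there are equally spaced. For a nonnegative contaminant and Gaussian measurements, Corollary 1 therefore covers each of them. In the plane, the worst-case burden is of order
$$S\log\Big(e+\frac{N}{S(1+\eta k)}\Big).$$
Our constants are not explicit, so the comparison with these small experiments is only qualitative.

### B. Early, Spread and Late Measurements

The early improvement agrees with the decrease of $N_k$. The small effect of spreading measurements over time agrees with the fact that the threshold depends on $M$ and $K$ only through their product.

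The late decline has no counterpart in the order of the noiseless threshold. What does deteriorate is the conditioning. By (16) in Appendix C, two states of equal total mass satisfy
$$\|A^k(\mathbf x-\mathbf x')\|_2\le e^{-4\eta k/n^2}\|\mathbf x-\mathbf x'\|_2.$$
Any fixed level of noise or rounding eventually hides their difference. Waiting beyond $\eta k\approx(N/S)^{2/d}$ thus continues to weaken the signal, while it saves at most a constant factor in measurements.

### C. Scope of the Results

Positivity cannot be dropped from the recovery statement of Theorem 3. As $p'\to p$, the measurements of $\delta_p-\delta_{p'}$ tend to zero, while its total variation remains $2$. Since $\Phi_t$ has finite rank, every small vector in its range is the image of a measure of small total variation. A sufficiently tight dipole is therefore not recovered, whatever the value of $M$.

We have not shown that Theorem 1 holds for all supports simultaneously, and our bounds need not match for very unevenly spaced sample times. The line measurements of [1] are not Gaussian and are not covered.

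## Appendix

### A. Proof of Lemma 2

For $z\in\mathbb C^d$, define $\psi_z\in L^2(\mathbb R^d)$ by
$$\psi_z(u)=(\pi\alpha)^{-d/4}e^{-|u|^2/(2\alpha)+iu\cdot z}.$$
Inner products are linear in the first argument. Gaussian integration gives
$$\langle\psi_z,\psi_{z'}\rangle=\exp\Big(-\frac\alpha4\sum_l(z_l-\overline{z'_l})^2\Big).\tag{14}$$
In particular, $\|\psi_z\|^2=e^{\alpha|y|^2}$. The unit vectors $\widehat\psi_z=\psi_z/\|\psi_z\|$ satisfy
$$|\langle\widehat\psi_z,\widehat\psi_{z'}\rangle|=e^{-\alpha|z-z'|^2/4},\qquad\int_{\mathbb C^d}|\langle\widehat\psi_z,v\rangle|^2\,dx\,dy=(2\pi/\alpha)^d\|v\|^2.$$
The second identity follows from Plancherel's theorem in $x$.

Fix representatives of $T$ in $\mathbb R^d$. Let $P$ be the orthogonal projection onto the closed span of $\{\psi_x:x\in T+L\mathbb Z^d\}$, and set
$$\ell(z)=\|P\widehat\psi_z\|^2,\qquad q=1-\ell.$$
Translating $z$ by $\gamma\in L\mathbb Z^d$ multiplies $\psi_z(u)$ by $e^{iu\cdot\gamma}$. This unitary map commutes with $P$, so $q$ is a function on $X$.

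We first show that
$$\int_X\ell\le(2\pi/\alpha)^dS.\tag{15}$$
Let $\ell_r$ be defined like $\ell$ from the finite set $T+L\{-r,\dots,r\}^d$. Then $\ell_r\uparrow\ell$. Summing over an orthonormal basis of the span gives $\int_{\mathbb C^d}\ell_R\le(2\pi/\alpha)^dS(2R+1)^d$. For $\gamma\in L\{-(R-r),\dots,R-r\}^d$, we have $\ell_R(z+\gamma)\ge\ell_r(z)$. Hence
$$(2(R-r)+1)^d\int_{[0,L)^d\times\mathbb R^d}\ell_r\le(2\pi/\alpha)^dS(2R+1)^d.$$
Letting $R\to\infty$ and then $r\to\infty$ proves (15). In particular, $q$ is not identically zero.

*Property (i).* Clearly $q=0$ on $T$. Since $\sqrt q=\|(I-P)\widehat\psi_z\|$, choosing the best relative phase gives
$$\big|\sqrt{q(z)}-\sqrt{q(z')}\big|^2\le2-2e^{-\alpha|z-z'|^2/4}\le|z-z'|^2.$$
Moreover, $\log q+\alpha|y|^2=\log\|(I-P)\psi_z\|^2$. This is plurisubharmonic because $z\mapsto(I-P)\psi_z$ is holomorphic.

*Property (ii).* The function $f(z)=\langle P\psi_z,\psi_{\bar z}\rangle$ is holomorphic on $X$ and equals $1-q$ on $\mathbb T$. It satisfies $|f(z)|^2\le\ell(z)e^{2\alpha|y|^2}$. Using both (15) and $\ell\le1$,
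$$|f|_1^2\le\int_X\ell\,e^{-(1-2\alpha)|y|^2}\le C\min(S,L^d)\le CS/\kappa^2.$$

*Property (iii) for $L\ge2\pi$.* If $q(z)<1/4$, then (i) gives $\ell\ge7/16$ on the ball of radius $1/4$ about $z$. Choose one such ball for each bad cell. These balls have bounded overlap, so (15) bounds their number by $CS$.

*Property (iii) for $L<2\pi$.* The cells are now indexed by $y_0\in\Xi$. Let $D=4/\alpha$, which is an integer, and let $Y$ be one of the $D^d$ cosets of $D\Xi$ in $\Xi$. Consider the vectors
$$v_x(y')=\exp\big(-|y'|^2/(2D)-iy'\cdot x/D\big),\qquad x\in T,$$
in $\ell^2(Y)$. The projection onto their span has trace at most $S$. So its diagonal entry at $y_0$ is at most $1/2$ for all but $2S$ points $y_0\in Y$. We show that the cell of any such $y_0$ is not bad. This leaves at most $2D^dS$ bad cells.

Project the coordinate vector at $y_0$ onto the orthogonal complement of the span, conjugate, and rescale. This gives $b\in\ell^2(Y)$ with
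$$b(y_0)=1,\qquad\|b\|^2\le2,\qquad\sum_{y'}b(y')v_x(y')=0\quad(x\in T).$$
In particular, $|b|\le1$. Substitute $y'=y_0-D\xi$ and divide by $v_x(y_0)$. We obtain
$$1+\sum_{\xi\in\Xi\setminus0}c_\xi e^{i\xi\cdot x}=0\quad(x\in T+L\mathbb Z^d),\qquad|c_\xi|\le e^{\xi\cdot y_0-2|\xi|^2/\alpha}.$$

Let $z$ lie in the cell of $y_0$, and let $y=\operatorname{Im}z$. Completing the square in (14) gives, for all $z'$,
$$e^{i\xi\cdot z'}\langle\psi_{z'},\psi_z\rangle=e^{i\xi\cdot\bar z-|\xi|^2/\alpha}\langle\psi_{z'},\psi_{z-2i\xi/\alpha}\rangle.$$
Thus $e^{i\xi\cdot z'}\langle\psi_{z'},\widehat\psi_z\rangle=\langle\psi_{z'},\zeta_\xi\rangle$ for a vector $\zeta_\xi$ of norm $e^{-\xi\cdot y+|\xi|^2/\alpha}$. It follows that $\widehat\psi_z+\sum_{\xi\ne0}\overline{c_\xi}\,\zeta_\xi$ is orthogonal to the range of $P$.

For $\xi\ne0$ we have $|y-y_0|\le\sqrt d\,|\xi|/2\le(d+2)|\xi|$. Since $\Xi$ has spacing greater than $1$,
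$$\|P\widehat\psi_z\|\le\sum_{\xi\ne0}e^{|\xi||y-y_0|-|\xi|^2/\alpha}\le\sum_{j\in\mathbb Z^d\setminus0}e^{-(d+2)|j|^2}\le(1+3e^{-d-2})^d-1<\tfrac12.$$
Hence $q\ge3/4$ on the whole cell. ∎

### B. Proof of Lemma 3

We use Hörmander's theorem with singular weights [17, Ch. 5]. It applies because $X\cong(\mathbb C^*)^d$ is Stein, and its flat Kähler metric makes $dz_1\wedge\dots\wedge dz_d$ a section of constant length.

> Let $\varphi\not\equiv-\infty$ be a function on $X$ such that $\varphi-|y|^2/4$ is plurisubharmonic. For every $\bar\partial$-closed $(0,1)$-form $v$ with $\int|v|^2e^{-\varphi}<\infty$, there is a solution of $\bar\partial u=v$ with $\int|u|^2e^{-\varphi}\le C\int|v|^2e^{-\varphi}$.

The estimate holds in particular for the *minimal* solution. This is the solution orthogonal to the holomorphic functions in $L^2(e^{-\varphi})$, and it depends linearly on $v$.

*Construction.* Take
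$$\varphi=a|y|^2+(d+2)\log q,\qquad\chi=\max\big(0,\,1-\operatorname{dist}(\cdot,U_0)\big).$$
Since $(d+2)\alpha=1/2$, Lemma 2(i) shows that $\varphi-|y|^2/2$ is plurisubharmonic.

Up to a null set, $\bar\partial\chi$ is bounded and supported in the cells of $U$ that do not belong to $U_0$. None of these is bad, since a bad cell adjacent to $U_0$ belongs to $U_0$. So $e^{-\varphi}\le Ce^{-a|y|^2}$ there.

Let $u$ be the minimal solution of $\bar\partial u=f\,\bar\partial\chi$, and define $Bf=\chi f-u$. This function is holomorphic and depends linearly on $f$. Since $q\le1$,
$$|u|_a^2\le\int|u|^2e^{-\varphi}\le C|f|_{a,U}^2.$$
This proves (8).

*Localization.* Fix a real cell $Q$ and a point $x_*\in Q\cap\mathbb T$. Put
$$\rho(z)=\sum_{\gamma\in L\mathbb Z^d}\exp\Big(-\theta\sqrt{1+|z+\gamma-x_*|^2}\Big).$$
The first and second derivatives of $\log\rho$ are bounded by $C\theta$. For small $\theta$, Hörmander's theorem therefore also applies to the weight $\varphi+\log\rho$.

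Since $\rho$ is bounded, $\rho u\in L^2(e^{-\varphi}/\rho)\subset L^2(e^{-\varphi})$. In the smaller space, $\rho u$ is orthogonal to every holomorphic function, because the factors of $\rho$ cancel. So $\rho u$ is the minimal solution there for the form $\rho f\,\bar\partial\chi+u\,\bar\partial\rho$. Consequently,
$$\int|u|^2\rho\,e^{-\varphi}\le C\int|f|^2|\bar\partial\chi|^2\rho\,e^{-\varphi}+C\theta^2\int|u|^2\rho\,e^{-\varphi}.$$
Fix $\theta$, depending only on $d$, so small that the last term can be absorbed. Summing over the lattice gives $\rho(z)\le C\kappa^2e^{-\theta\operatorname{dist}(z,x_*)/2}$. Hence
$$\int|u|^2\rho\,e^{-\varphi}\le C\int|f|^2\rho\,e^{-a|y|^2}\le C\kappa^2p_Q(f)^2.$$

*Pointwise bound.* Lift the holomorphic function $R=f-Bf=(1-\chi)f+u$ to $\mathbb C^d$, and let $D_r$ be the ball of radius $r$ about $x_*$. Unfolding the sum in $\rho$ shows that $\int_{D_{1/2}}h\le C\int_Xh\rho$ for every periodic $h\ge0$.

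The ball $D_{1/2}$ lies over real cells, and every bad real cell belongs to $U_0$. Thus $q\ge1/4$ wherever $1-\chi\ne0$ on this ball. The preceding estimates give
$$\int_{D_{1/2}}|R|^2q^{-d-2}\le C\kappa^2p_Q(f)^2.$$
Let $0<r\le1/2$ with $r\ge\sqrt{q(x_*)}/2$. By Lemma 2(i), $q\le9r^2$ on $D_r$. The sub-mean value inequality gives
$$|R(x_*)|^2\le Cr^{-2d}\int_{D_r}|R|^2\le Cr^4\int_{D_{1/2}}|R|^2q^{-d-2}\le Cr^4\kappa^2p_Q(f)^2.$$
Letting $r$ decrease to $\sqrt{q(x_*)}/2$ proves (9). ∎

### C. Proof of Lemma 4

The restrictions of $(\pi/n)^{d/2}\phi_j$ to the nodes, for $j\in\{0,\dots,n-1\}^d$, form an orthonormal eigenbasis of $A$. The eigenvalues are $\lambda_j=1-s_j$, where
$$s_j=4\eta\sum_l\sin^2\frac{\pi j_l}{2n}\le\frac45.$$
We have $4\eta|j|^2/n^2\le s_j\le\pi^2\eta|j|^2/n^2$, and $s\le-\log(1-s)\le2.02s$ on $[0,4/5]$. Therefore
$$e^{-20\eta|j|^2/n^2}\le\lambda_j\le e^{-4\eta|j|^2/n^2}.\tag{16}$$
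Since $|j|^2\le dn^2$, it follows that
$$e^{-20\tau_k|j|^2}\le\lambda_j^k\le e^{4d}e^{-4\tau_k|j|^2},\qquad\lambda_j^{5k}\le e^{20d}e^{-20\tau_k|j|^2}.$$
Both upper bounds of the lemma now follow from
$$(n/\pi)^d\|A^k\mathbf x\|_2^2=\sum_{j\in\{0,\dots,n-1\}^d}\lambda_j^{2k}\langle\phi_j,\mathbf x\rangle^2.$$

For the lower bound, we must control the frequencies outside this box. Work in one coordinate. On the nodes, cosines whose frequency is an odd multiple of $n$ vanish. Every other frequency has the form $2nr+j$ or $2n(r+1)-j$, with $0\le j<n$ and $r\ge0$. Its cosine agrees on the nodes, up to sign, with that of frequency $j$.

Let $t=20\tau_k\ge n^{-2}$. Allowing for normalization, the total weight of these frequencies in $\|\mathbf x\|_t^2$ is at most
$$4\sum_{r\ge0}e^{-2t(j+2nr)^2}\le Ce^{-2tj^2}.$$
Taking the product over coordinates shows that $\|\mathbf x\|_t^2$ is at most $C$ times its partial sum over the box. ∎

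### D. Proof of Theorem 2 and of the Converse in Theorem 3

Put $t=20\tau_k$ in the discrete case, and let $m$ be the number of measurements. In both cases the hypothesis takes the form $m\le c\,m_S(t^{-d/2})$.

Suppose first that $t^{-d/2}/S$ is at most a constant, which is fixed below. For small $c$ we then have $m<S$. Any $S$ points support a nonzero $\mathbf h$ with zero measurements and $\sum h_i\le0$. Adding a small multiple of $\mathbf h$ to their indicator gives a nonnegative competitor of no greater norm. So recovery fails with probability one.

*Reduction to well-conditioned rows.* Otherwise, choose $V\ge ct^{-d/2}$ points whose distances from each other and from $\partial\Pi$ are at least $R\sqrt t$, where $R$ is a large constant. In the discrete case they can be nodes, since $t\ge20/n^2$.

The Neumann heat kernel is a sum of Gaussians over reflected points, and all these reflections are $R\sqrt t$-separated. Diagonal dominance gives
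$$\tfrac12\|\mathbf x\|_2^2\le(8\pi s)^{d/2}\|\mathbf x\|_s^2\le\tfrac32\|\mathbf x\|_2^2\qquad(0<s\le t)$$
for $\mathbf x$ supported on the chosen points. Restrict the measurements to these points and rescale each row, using Lemma 4 in the discrete case. We obtain an $m\times V$ matrix $\Psi$ with independent Gaussian rows, whose covariances lie between $I$ and $bI$ for a constant $b$.

Let $\mathbf x_0$ be the indicator of $S$ of the points. Put $\Lambda=\log(V/S)$, so that $S\Lambda\ge c\,m_S(t^{-d/2})$. We will choose a small constant $c_*$ and then require $\Lambda$ to be large, which fixes the constant in the first case. Adding standard Gaussian rows can only help recovery, so we may assume that $m=\lceil c_*S\Lambda\rceil\le2c_*S\Lambda$.

*A necessary condition.* If $\mathbf x_0$ is recovered, it minimizes $\sum x_i$ subject to $\mathbf x\ge0$ and $\Psi\mathbf x=\Psi\mathbf x_0$. Linear programming duality gives a vector $\mathbf v$ with $\max_i(\Psi^T\mathbf v)_i\le1$ and $\langle\mathbf v,\Psi\mathbf x_0\rangle=S$. Except with probability $e^{-m}$, we have $\|\Psi\mathbf x_0\|_2\le3\sqrt{bSm}$. The unit vector $\mathbf u=\mathbf v/\|\mathbf v\|_2$ then satisfies
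$$\max_i(\Psi^T\mathbf u)_i\le3\sqrt{bm/S}\le3\sqrt{2bc_*\Lambda}.\tag{17}$$

*Failure of the condition.* We use the net argument from Milman's proof of Dvoretzky's theorem. For $\mathbf z\in\mathbb R^V$, let $\sigma(\mathbf z)$ be the sum of its $m$ largest coordinates, divided by $\sqrt m$. This function is sublinear and $1$-Lipschitz. Splitting the coordinates into $m$ blocks shows that, for large $\Lambda$,
$$\omega:=\mathbb E\,\sigma(g)\ge c\sqrt{m\log(V/m)}\ge c\sqrt{m\Lambda},$$
with $c$ independent of $c_*$.

Fix a unit vector $\mathbf u$. Lemma 1(d) gives $\omega\le\mathbb E\,\sigma(\Psi^T\mathbf u)\le\sqrt b\,\omega$. By Lemma 1(a),
$$\omega/2\le\sigma(\Psi^T\mathbf u)\le2\sqrt b\,\omega$$
except with probability $2e^{-\omega^2/(8b)}$. The unit sphere has a $1/(16\sqrt b)$-net with at most $(48\sqrt b)^m$ points. For large $\Lambda$, the bounds therefore hold on the whole net except with probability $2e^{-m}$.

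On this event, sublinearity shows that the supremum of $\sigma(\Psi^T\mathbf u)$ over the sphere is at most $4\sqrt b\,\omega$. It then shows that the infimum is at least $\omega/2-\omega/4$. So every unit vector satisfies
$$\max_i(\Psi^T\mathbf u)_i\ge\frac{\omega}{4\sqrt m}\ge c\sqrt\Lambda.$$
This contradicts (17) when $c_*$ is small. The probability of recovery is thus at most $3e^{-m}\le e^{-c_*S\Lambda/2}$. ∎
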